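# Three-dimensional vector packing can be approximated within an absolute ratio of 3/2 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

In three-dimensional vector packing, vectors from $[0,1]^3$ must be partitioned into as few sets as possible, each with sum at most $(1,1,1)$. Unless $P=NP$, no polynomial time algorithm has an absolute performance ratio below $3/2$, even in one dimension. This bound is known to be the true threshold in one and two dimensions. In three dimensions the best guarantee known to us was $2+\varepsilon$, even asymptotically. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with absolute ratio $3/2+\varepsilon$. Thus a third resource does not raise the absolute approximation threshold of bin packing.

*Keywords:* Bin packing; Vector packing; Local search; Worst-case analysis

## 1. Introduction

An instance of *$d$-dimensional vector packing* consists of $n$ items, each a rational vector in $[0,1]^d$. A set of items fits into a bin if its sum is at most one in every coordinate. We want to pack all items into few bins, and we write $C^*$ for the minimum number. An algorithm has *absolute* ratio $\rho$ if it never uses more than $\rho C^*$ bins, and *asymptotic* ratio $\rho$ if it never uses more than $\rho C^*+o(C^*)$. The case $d=1$ is bin packing. Deciding whether two bins suffice is $NP$-complete, so an absolute ratio below $3/2$ is impossible in any dimension unless $P=NP$.

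Garey et al. [7] obtained the asymptotic ratio $d+0.7$, and Fernandez de la Vega and Lueker [4] obtained $d+\varepsilon$. For fixed $d$, Chekuri and Khanna [3] reduced this to $O(\log d)$, and Bansal, Caprara and Sviridenko [1] to $1+\ln d+\varepsilon$. Unless $P=NP$, logarithmic growth is unavoidable [14], and there is no asymptotic approximation scheme for $d\ge2$ (see Ray [13], who repairs a proof of Woeginger).

For $d=2$, Kellerer and Kotov [9] achieved the absolute ratio 2 and asked for better ratios. Bansal, Eliáš and Khan [2] answered with the absolute ratio $3/2+\varepsilon$. They also obtained the asymptotic ratio $(d+1)/2+\varepsilon$ for every fixed $d$. Kulik, Mnich and Shachnai [10] reached the asymptotic ratio $4/3+\varepsilon$ for $d=2$ and improved the bounds for all $d\ge4$. For $d=3$ their ratio is about $2.098$, so the bound $2+\varepsilon$ of [2] remained the best.

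This paper determines the absolute threshold for $d=3$. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that uses at most $(3/2+\varepsilon)C^*$ bins. The result also covers two-dimensional packing with a limit on the number of items per bin, that is, scheduling unit jobs on parallel machines with two additional resources.

The difficulty is that a bin can be rounded to a constant number of item types only when it has spare room in two coordinates. Consider, for $j=1,\dots,N$ and $p\ge2$, one item $(1-s_j,1-t_j,0)$ and $p$ items $(s_j/p,t_j/p,1/p)$, where $s_j=(2p)^{-j}$ and $t_j=(2p)^{j-N-1}$. Then $N$ bins suffice. However, each item of the second sort fits with only one item of the first sort, and keeping the sorts apart takes $2N$ bins. In two dimensions, the bins that cause a loss above $3/2$ are essentially pairs and can be found by matching [2,10]. In three dimensions they may contain arbitrarily many items.

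We use local search. A packing is evaluated with the weights of all but its biggest items multiplied by a factor $\theta$, and the evaluations are averaged over $0<\theta\le1$. This rewards taking small items out of bins that use them poorly. Exchanges along short trails of big items then suffice to compare a local optimum with an optimal packing.

Auxiliary objectives of this kind were used by Filmus and Ward [5] for submodular maximization and by Gupta, Lee and Li [8] for set cover. Exchanges along pieces of alternating paths appear in [11]. In our setting the item weights are not given. They are dual variables that change with the packing and with $\theta$. We control them by subtracting a guessed table that describes an optimal solution.

## 2. Algorithm and analysis

Let $I$ be the set of items; zero vectors are ignored. The *volume* of $b=(b^x,b^y,b^z)$ is $\operatorname{vol}(b)=b^x+b^y+b^z$. Functions on items are extended to sets by summation, so $\operatorname{vol}(I)\le3C^*$. We identify a bin with its set of items and call its three coordinate sums its *loads*.

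Fix $\eta\le1/10$ with $1/\eta$ an integer, and put $\delta=\eta^2/16$. Constants in $O(\cdot)$ are absolute, and constants in $O_\eta(\cdot)$ depend only on $\eta$. Running times refer to fixed $\eta$. A bin is *loose* if at least two of its loads are at most $1-\delta$.

The first lemma provides the item weights. It is a dual form of linear grouping [4], applied in one coordinate per bin as in [2].

**Lemma 1.** *One can compute in polynomial time a nonempty family $\mathcal F$ of $O_\eta(1)$ functions $f:I\to[0,1]$ with the following properties.*

(a) *$f(b)\le\operatorname{vol}(b)/\delta$ for all $f\in\mathcal F$ and $b\in I$.*

(b) *$f(B)\le1$ for all $f\in\mathcal F$ and all loose bins $B$.*

(c) *Any packing $\mathcal B$ can be turned in polynomial time into a packing whose number of bins is at most*
$$(1+O(\delta))\max_{f\in\mathcal F}\sum_{B\in\mathcal B}\min\{1,f(B)\}+O(\delta)C^*+O_\eta(1).$$

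**Proof.** Call $b$ *coarse* if $\operatorname{vol}(b)\ge\delta$ and *fine* otherwise. Its *mass* $m(b)$ is 1 if it is coarse and $\operatorname{vol}(b)$ if it is fine. Its *density* is $b/m(b)\in[0,1]^3$. Note that $m(I)\le3C^*/\delta$.

*Classes.* Put $\gamma=\delta^2/6$ and divide $[0,1]^3$ into cubes of side $\gamma$. A *cell* consists of all coarse items, or all fine items, with density in one cube. For each cell $Q$ and coordinate $i$, sort $Q$ by increasing $i$th density. Cut the list into consecutive *$i$-groups*, closing a group as soon as its mass reaches $\gamma m(Q)$. There are at most $1/\gamma+1$ groups, each of mass at most $m_Q:=\gamma m(Q)+1$.

Items with the same cell and the same three groups form a *class*. There are $K=O_\eta(1)$ classes. Let $z(S)\in\mathbb R^K$ list the mass of a set $S$ in each class. Let $\ell_c$ be the coordinatewise minimum of the densities in class $c$. Then $\operatorname{vol}(\ell_c)\ge\delta-3\gamma\ge\delta/2$.

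*Weights.* A *pattern of direction $i$* is a vector $p\in\mathbb R_{\ge0}^K$, integral on coarse classes, such that $\sum_cp_c\ell_c$ is at most 1 in coordinate $i$ and at most $1-\delta$ in the other two. Every pattern satisfies $\sum_cp_c\le6/\delta$. For a fixed direction and fixed coarse entries, the patterns form a polytope whose vertices have at most three nonzero fine entries. Let $\mathcal P$ consist of all these vertices, together with one *solitary* pattern, a unit vector, for each coarse class. Then $|\mathcal P|=O_\eta(1)$.

Let $\Phi=\{\varphi\ge0:\varphi\cdot p\le1\text{ for all }p\in\mathcal P\}$. Each $\varphi\in\Phi$ defines a function $f(b)=\varphi_c\,m(b)$, where $c$ is the class of $b$. Let $\mathcal F$ contain the functions for which all entries of $\varphi$ are multiples of $\gamma$.

We have $\varphi_c\le1$ on coarse classes. On fine classes $\varphi_c\le2$, since half a unit vector is a pattern. This gives (a), $f\le1$ and $|\mathcal F|=O_\eta(1)$. If $B$ is loose, then $z(B)$ is a pattern, which gives (b).

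*Repacking.* Consider the linear program
$$\min\Big\{\sum_{B\in\mathcal B}x_B+\sum_{p\in\mathcal P}y_p:\ \sum_Bx_Bz(B)+\sum_py_pp\ge z(I),\ \ 0\le x\le1,\ y\ge0\Big\}.$$
By duality its value is $\max_{\varphi\in\Phi}\sum_B\min\{1,\varphi\cdot z(B)\}$. Restricting this maximum to $\mathcal F$ loses at most $\gamma m(I)\le\delta C^*$. Round up a basic optimal solution, which adds at most $K$. Keep the bins with $x_B=1$ and open $y_p$ new bins for each $p$. Such a bin has a *slot* of capacity $p_c$ for every class with $p_c>0$.

Distribute the remaining items of each class among the three directions and the solitary bins, without exceeding the respective total slot capacities. This requires setting aside at most three items per class. Solitary bins are filled directly.

Now fix a cell $Q$ and a direction $i$. List the items of $Q$ given to direction $i$ by decreasing $i$-group. Set aside the shortest initial part of mass at least $m_Q$, or the whole list if there is none. For every $j$, the mass left in groups $j$ and higher is now at most the capacity of the direction-$i$ slots of $Q$ in groups strictly higher than $j$.

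Lay out the items and these slots as two sequences of consecutive intervals starting at zero. Both are ordered by decreasing group, with masses and capacities as lengths. Put an item into a slot if its interval lies inside that of the slot, and set it aside otherwise. Since coarse lengths are integers, this sets aside only fine items, at most three per new bin.

An item in a slot of class $c$ comes from a lower $i$-group of the same cell. Its density is therefore at most $\ell_c$ in coordinate $i$, and exceeds $\ell_c$ by at most $\gamma$ in the other coordinates. As $\gamma\sum_cp_c\le\delta$, all new bins are feasible.

The items set aside have total mass at most $3\gamma m(I)+O_\eta(1)$, plus $3\delta$ per new bin. Give each coarse one its own bin and pack the fine ones by Next Fit. The number of bins needed is at most one more than twice their mass. This proves (c). □

An item is *big* if its volume is at least $1-\eta$, and *light* otherwise. Write $B^+$ and $B^-$ for the big and the light items of a set $B$. A bin has at most three big items. It is *ordinary* if it has at most two, and a *triple* if it consists of three big items and nothing else. Ordinary bins, triples and packings made of them are called *admissible*.

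For $f\in\mathcal F$ and $\theta\in[0,1]$ define
$$v_B(f,\theta)=\begin{cases}\min\{1,f(B^+)+\theta f(B^-)\}&\text{if $B$ is ordinary,}\\1&\text{if $B$ is a triple.}\end{cases}$$
The next lemma describes the packing with which we compare our solution.

**Lemma 2.** *There is an admissible packing $\mathcal O$ with $N\le(1+18\eta)C^*+1$ nonempty bins, some of which are called special, with the following properties. Each special bin consists of at most four light items, each of volume at least $\eta$. The functions*
$$h_O(f,\theta)=\begin{cases}3/2&\text{if $O$ is a triple,}\\ \frac54v_O(f,\theta)+\frac34\theta f(O)&\text{if $O$ is special,}\\ v_O(f,\theta)+\theta f(O^-)&\text{otherwise}\end{cases}$$
*satisfy $\int_0^1h_O(f,\theta)\,d\theta\le3/2$ for all $O\in\mathcal O$ and $f\in\mathcal F$.*

**Proof.** Let $O$ be a bin of an optimal packing. Divide $O^-$ into *pieces* as follows. Each item of volume at least $\eta$ is a piece. The other items are grouped into pieces of volume in $[\eta,2\eta)$ and at most one piece of smaller volume. There are at most $4/\eta$ pieces, each of volume below $1-\eta$.

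A piece *hits* a coordinate if its load there is at least $\delta$. A coordinate is *tight* if the load of $O^-$ there exceeds $1-\delta$. The pieces hitting a tight coordinate carry more than $1-\delta-4\delta/\eta>1-\eta$ in it. Comparing volumes gives
$$\text{any $j\ge1$ tight coordinates are hit by at least $j+1$ pieces altogether.}\tag{1}$$
Put $\alpha=f(O^+)$ and $L=f(O^-)$. For an ordinary bin that is not special, $L\le1$ implies $h_O\le1+\theta$, which is enough. We distinguish four cases.

*Three big items.* The light items have total volume at most $3\eta$. Remove them, so that $O$ becomes a triple.

*Two big items.* Together they have volume at least $2-2\eta$, so two of their loads are at least $\delta$. Hence $O^-$ is loose and $L\le1$.

*One big item.* Assume $L>1$. Then two coordinates, say $y$ and $z$, are tight. The big item has $x$-coordinate above $1-\eta-2\delta$, so the $x$-load of $O^-$ is at most $1-\delta$. By (1) there are a pair $Y$ of pieces hitting $y$ and a different pair $Z$ of pieces hitting $z$.

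Colour the pieces with two colours so that both pairs are split. Deleting either colour from $O$ leaves a loose bin, and therefore $L\le2(1-\alpha)$. If $L\le4/3$, it follows that $L(L-1)\le L^2/4\le(1-\alpha)^2$.

Suppose instead that $L>4/3$, that is, $L<4(L-1)$. Deleting any piece of $Y\cup Z$ from $O^-$ leaves a loose bin, so each of these pieces has weight at least $L-1$. Thus there are only three of them, and one lies in both pairs. Deleting this piece from $O$ leaves a loose bin, so $2(L-1)\le1-\alpha$. Again $L(L-1)\le4(L-1)^2\le(1-\alpha)^2$.

In both situations
$$\int_0^1h_O\,d\theta=1-\frac{(1-\alpha)^2}{2L}+\frac L2\le\frac32.$$

*No big item.* Call a set of pieces a *relief* if its deletion leaves a loose bin. If there are three disjoint reliefs, adding the three inequalities of Lemma 1(b) gives $L\le3/2$. Then $h_O\le2\theta L\le3\theta$, which is enough.

With at most one tight coordinate, $O$ is loose. With exactly two, (1) provides three reliefs of one piece each. So let all three coordinates be tight. Every set of pieces that hits two coordinates is a relief. Call a piece *pure* if it hits exactly one coordinate and *mixed* if it hits more. There are three disjoint reliefs in each of the following situations.

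- There are at least three mixed pieces.
- There are exactly two mixed pieces. By (1) for pairs of coordinates, two different coordinates have pure pieces, and these form a third relief.
- There is no mixed piece. Each coordinate then has two pure pieces, and these six pieces form three reliefs.
- There is one mixed piece and some coordinate has two pure pieces. By (1) both other coordinates have a pure piece, which gives two further reliefs.

In the remaining situation there is one mixed piece and exactly one pure piece per coordinate. The mixed piece and the three pairs of pure pieces are reliefs. Adding their inequalities, the first one twice, gives $3L\le5$.

Any further piece has volume below $3\delta<\eta$, so there is at most one. Hence the items of volume below $\eta$ have total volume at most $9\eta$. Remove them and call the remaining bin special. It has at most four items, and
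$$\int_0^1h_O\,d\theta\le\frac54\int_0^1\min\Big\{1,\frac{5\theta}3\Big\}d\theta+\frac38\cdot\frac53=\frac78+\frac58=\frac32.$$

The removals do not depend on $f$. The removed items have volume at most $3\eta$ each and at most $9\eta C^*$ in total. Next Fit puts them into at most $18\eta C^*+1$ bins of volume at most 1. These bins are ordinary and loose, so they satisfy the claim as well. □

We now describe the local search. Put
$$k=\frac{40}{\eta^2},\qquad q=\frac{4|\mathcal F|}{\delta\eta},\qquad\Lambda=\frac{32|\mathcal F|k^2}{\delta^2\eta},\qquad\theta_l=\frac lq .$$
We use a smoothed maximum in the sense of Nesterov [12]. For $Z\in\mathbb R^{\mathcal F}$ let
$$D(Z)=\max\big\{\lambda\cdot Z-\tfrac\Lambda2\|\lambda\|_2^2:\ \lambda\text{ is a probability vector on }\mathcal F\big\}.$$
The maximizer $\lambda$ is unique and can be computed exactly. For all $\Delta\in\mathbb R^{\mathcal F}$,
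$$\max_fZ(f)-\tfrac\Lambda2\le D(Z)\le\lambda\cdot Z,\tag{2}$$
$$\lambda\cdot\Delta\le D(Z+\Delta)-D(Z)\le\lambda\cdot\Delta+\frac{\|\Delta\|_2^2}{2\Lambda}.\tag{3}$$
The last inequality holds because, by strong concavity, any other probability vector $\lambda'$ falls short of $D(Z)$ by at least $\frac\Lambda2\|\lambda'-\lambda\|_2^2$. The other inequalities are immediate.

A *table* is a map $H:\mathcal F\times\{1,\dots,q\}\to\{0,1,\dots,4n/\delta\}$. Given a table and an admissible packing $\mathcal B$ with $t(\mathcal B)$ triples, define
$$V_l(f)=\sum_{B\in\mathcal B}v_B(f,\theta_l),\qquad Z_l(f)=V_l(f)-\frac1l\sum_{j=1}^lH(f,j),$$
and the *potential*
$$\Psi(\mathcal B)=\frac1q\sum_{l=1}^qD(Z_l)+\frac{t(\mathcal B)}2 .$$

Let $\lambda_l$ be the maximizer for $Z_l$. The symbol $\mathbb E$ denotes the average in which $l$ is uniform in $\{1,\dots,q\}$, $\theta=\theta_l$, and $f$ has distribution $\lambda_l$. For any admissible bin $C$, put $u(C)=\mathbb E\,v_C$ if $C$ is ordinary and $u(C)=3/2$ if $C$ is a triple. For a light item $b$ in a bin $B\in\mathcal B$ put
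$$s(b)=\mathbb E[\theta f(b)],\qquad r(b)=\mathbb E\big[\theta f(b)\,\mathbf 1\{f(B^+)+\theta f(B^-)\le1\}\big],$$
and $o(b)=s(b)-r(b)\ge0$. Directly from the definitions,
$$u(B)-u(B\setminus J)\ge r(J)\qquad(B\in\mathcal B,\ J\subseteq B^-).\tag{4}$$

A *move* forms at most $k$ disjoint admissible new bins $C_1,C_2,\dots$ and deletes their union $U$ from the old bins. The resulting packing is admissible. A move also specifies a set $\mathcal M\subseteq\mathcal B$ of at most $k$ *marked* bins, which must include every bin that loses a big item. Its *gain* is
$$\sum_{B\in\mathcal M}\big[u(B)-u(B\setminus U)-r(B^-\cap U)\big]+\sum_j\big[r(C_j^-)-u(C_j)\big].\tag{5}$$
By (4), applied to the unmarked bins, the move lowers the sum of $u$ over all bins by at least its gain. By (4) and the monotonicity of $u$, every term of the first sum in (5) is nonnegative.

The first three steps of the algorithm are as follows.

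1. Compute the family $\mathcal F$ of Lemma 1.
2. For every table $H$, start with one item per bin. Search for a move of gain at least $\eta/2$ by the method of Lemma 3 and carry it out. Repeat, with updated values $\lambda_l$, until the search fails.
3. Apply Lemma 1(c) to each final packing of Step 2 and keep the best result.

**Lemma 3.** *Steps 1–3 can be implemented in polynomial time so that no final packing of Step 2 has a move of gain at least $\eta$.*

**Proof.** Suppose that a move of gain at least $\eta$ exists. We find one of gain at least $\eta/2$ by enumeration and linear programming, as for multidimensional knapsack [6].

Enumerate the marked bins, the number of new bins, and the items of volume at least $\delta'=\eta\delta/(6k)$ in each new bin. This fixes all big items. For an ordinary bin $C$,
$$u(C)=\min_A\ \mathbb E\big[\mathbf 1_A+(1-\mathbf 1_A)(f(C^+)+\theta f(C^-))\big],$$
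where $A$ ranges over the subsets of $\mathcal F\times\{1,\dots,q\}$. Enumerate a set $A$ for every ordinary bin among the $C_j$ and the $B\setminus U$ with $B\in\mathcal M$. Substituting these expressions in (5) never overestimates the gain, and is exact for the right choice.

The resulting objective is affine in the assignment of the items of volume below $\delta'$ to the ordinary new bins. The coefficients of an item $b$ have absolute value at most $s(b)\le\delta'/\delta$. Maximize over fractional assignments, allowing items to stay in their old bins. There are at most $3k$ capacity constraints, so a basic optimum splits at most $3k$ items. Leaving these in their old bins loses at most $3k\delta'/\delta=\eta/2$.

A move raises $V_l(f)$ by at most $k$. It lowers $V_l(f)$ by at most $f(U)+3k\le4k/\delta$, since at most $3k$ triples are touched. By (3), a move of gain at least $\eta/2$ lowers $\Psi$ by at least
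$$\frac\eta2-\frac{|\mathcal F|(4k/\delta)^2}{2\Lambda}=\frac\eta4 .$$
As $|\Psi|=O_\eta(n)$, there are $O_\eta(n)$ moves for each of the $n^{O_\eta(1)}$ tables. □

The analysis of Step 2 needs a fact about graphs. Related decompositions occur in the theory of general factors [15]; we give a direct proof. For an edge set $X$ of a multigraph, call a node *defective* if it meets exactly one edge of $X$ but at least two edges of the graph. Let $\operatorname{def}(X)$ be the number of defective nodes.

**Lemma 4.** *Consider a loopless multigraph of maximum degree at most three, with edge set $E$ and real edge weights $\omega$. If $\omega(X)<\eta+2\operatorname{def}(X)$ whenever $|X|\le10/\eta$, then $\omega(E)\le\eta|E|$.*

**Proof.** Otherwise, choose an inclusion-minimal set $X$ with $\operatorname{def}(X)=0$ and $\omega(X)>\eta|X|$. It is connected, since otherwise one of its components would qualify. We claim that $X$ is a trail.

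This is clear if no node has degree three in $X$. Otherwise, cut $X$ at its nodes of degree three into paths and cycles. Join each cycle to the path that contains the third edge at its node of degree three. This partitions $X$ into trails $X_1,\dots,X_p$, each consisting of a path and at most two cycles at its ends.

A trail $X_i$ contains none, all, or exactly one of three of the edges of $X$ at any node. Hence $\operatorname{def}(X\setminus X_i)=0$. If $p\ge2$, the sets $X\setminus X_i$ cover each edge of $X$ exactly $p-1$ times, and one of them contradicts minimality. Thus $p=1$.

By hypothesis $|X|>10/\eta$. Cut the trail into subtrails with between $5/\eta$ and $10/\eta$ edges. One of them has weight above 5. Only its two ends can be defective, which contradicts the hypothesis. □

**Lemma 5.** *If $\mathcal B$ has no move of gain at least $\eta$, then*
$$\sum_{B\in\mathcal B}\mathbb E\,v_B+r(I^-)\le\sum_{O\in\mathcal O}\mathbb E\,h_O+5\eta N.$$

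**Proof.** For an ordinary $O\in\mathcal O$ put $g(O)=r(O^-)-u(O)$. If $O$ has no big item, forming $O$ is a move of gain $g(O)$. Therefore
$$g(O)<\eta\qquad\text{if }O^+=\emptyset.\tag{6}$$
In each special bin $O$ choose a *key* $c_O$, an item with the largest value of $o$. By (6),
$$o(c_O)\ge\tfrac14\big(s(O)-r(O)\big)\ge\tfrac14\big(s(O)-u(O)-\eta\big).\tag{7}$$
We say that $O$ is *attached* to the bin of $\mathcal B$ containing its key. At most $3/\eta$ special bins are attached to one bin. For an ordinary $B\in\mathcal B$ put
$$G(B)=u(B)-s(B^-)+\sum_{O\text{ attached to }B}\big(g(O)+o(c_O)\big).$$
The terms $o(c_O)$ add up to at most $s(B^-)$, so (6) gives $G(B)\le4$.

A move *clears* an ordinary bin $B$ if it marks $B$, takes all its big items, and forms all special bins attached to $B$. Then $u(B\setminus U)\le s(B^-\setminus U)$, so the term of $B$ in (5) is at least $u(B)-s(B^-)+o(B^-\cap U)$. Consequently, $B$ and its attached bins together contribute at least $G(B)$ to the gain.

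In particular, let $B$ have no big item. If some bin is attached to it, clearing $B$ is a move, so $G(B)<\eta$. If none is attached, then $G(B)\le0$.

Now build a bipartite multigraph whose edges are the big items. On one side there is a node for each bin of $\mathcal O$ with a big item. Its *value* is $g(O)$ if $O$ is ordinary and $-3/2$ if $O$ is a triple. On the other side there is a node of value $G(B)$ for each ordinary $B\in\mathcal B$ with a big item. Each triple of $\mathcal B$ is represented there by two nodes of value $1/2$. One holds one of its items and the other holds the remaining two.

Each big item joins the two nodes that hold it. Divide the value of every node equally among its edges, and let $\omega(e)$ be the total received by $e$.

Let $X$ be a set of at most $10/\eta$ edges. Consider the move that marks all bins of $\mathcal B$ meeting $X$, and forms the bin $(O\cap X)\cup O^-$ for each $O\in\mathcal O$ meeting $X$. The move also clears every marked ordinary bin $B$ with $B^+\subseteq X$. It forms at most $(10/\eta)(1+3/\eta)\le k$ bins. We compare the terms of (5) with the shares that the nodes give to $\omega(X)$.

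- An ordinary $O$ meeting $X$ contributes at least $g(O)$. This is its share unless it is defective. In that case the share is $g(O)/2$, and the shortfall is at most $1/2$ because $g(O)\ge-1$.
- A triple of $\mathcal O$ with $j=1,2,3$ items in $X$ has share $-j/2$. It contributes at least $-1,-1,-3/2$, respectively. It can fall short only if it is defective, and then by at most $1/2$.
- An ordinary marked bin $B$ that is not defective is cleared. With its attached bins it contributes at least its share $G(B)$. A defective one contributes at least 0 and has share $G(B)/2\le2$.
- A triple of $\mathcal B$ contributes at least $1/2$ if it loses one or two items, and $3/2$ if it loses all three. This covers the shares of its two nodes unless one of them is defective, in which case the shortfall is at most $1/4$.

The gain is thus at least $\omega(X)-2\operatorname{def}(X)$, and it is less than $\eta$. By Lemma 4, the values of all nodes add up to at most $\eta|E|\le3\eta N$.

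Add $G(B)$ for all $B\in\mathcal B$ without big items, and $g(O)$ for all non-special $O\in\mathcal O$ without big items. At most $N$ of these numbers are positive, and each is below $\eta$. Since a triple of $\mathcal B$ has total value $1=v_B$, we obtain
$$\sum_{B\in\mathcal B}\mathbb E\,v_B-s(I^-)+r(I^-)-\sum_{O\in\mathcal O}u(O)+\sum_{O\text{ special}}o(c_O)\le4\eta N.$$
For a non-special bin we have $u(O)+s(O^-)=\mathbb E\,h_O$. For a special bin, (7) gives $u(O)+s(O)-o(c_O)\le\mathbb E\,h_O+\eta/4$. The lemma follows. □

Lemma 5 concerns one particular average, in which the weight function may change with $\theta$. Lemma 2 concerns a fixed weight function, and Step 3 needs a bound for all of them at $\theta=1$. The table connects these statements.

**Lemma 6.** *Step 3 returns at most $(3/2+O(\eta))C^*+O_\eta(1)$ bins.*

**Proof.** Since $0\le h_O\le4/\delta$ and $N\le n$, one of the tables is
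$$H(f,l)=\Big\lceil\sum_{O\in\mathcal O}h_O(f,\theta_l)\Big\rceil .$$
Let $\mathcal B$ be the final packing for this table, and write $D_l=D(Z_l)$. By (2) we have $D_l\le\lambda_l\cdot Z_l$. For $l\ge2$, the first inequality of (3) gives $D_l-D_{l-1}\le\lambda_l\cdot(Z_l-Z_{l-1})$. Hence
$$\begin{aligned}lD_l-(l-1)D_{l-1}&\le\lambda_l\cdot\big(lZ_l-(l-1)Z_{l-1}\big)\\&=\lambda_l\cdot\big(V_l+(l-1)(V_l-V_{l-1})-H(\cdot,l)\big),\end{aligned}$$
where terms with the factor $l-1$ are omitted for $l=1$. Summing over $l$ and dividing by $q$ yields
$$D_q\le\sum_B\mathbb E\,v_B+\mathbb E\big[(l-1)(V_l-V_{l-1})\big]-\sum_O\mathbb E\,h_O.\tag{8}$$

Triples do not contribute to the middle term. For an ordinary bin $B$ and a fixed $f$,
$$(l-1)\big(v_B(f,\theta_l)-v_B(f,\theta_{l-1})\big)\le\theta_lf(B^-).$$
The indices $l$ with $f(B^+)+\theta_lf(B^-)\le1$ are accounted for by $r(B^-)$. Among the other indices, the left side can be positive only for the first. The middle term of (8) is therefore at most
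$$r(I^-)+\frac1q\sum_{f\in\mathcal F}f(I)\le r(I^-)+\eta C^* .$$
By Lemmas 3 and 5, $D_q\le5\eta N+\eta C^*$.

Each $h_O$ is nondecreasing in $\theta$. So Lemma 2 gives, for every $f$,
$$\frac1q\sum_{l=1}^qH(f,l)\le\Big(\frac32+\frac4{\delta q}\Big)N+1\le\Big(\frac32+\eta\Big)N+1 .$$
Together with (2) this shows that, for every $f\in\mathcal F$,
$$\sum_{B\in\mathcal B}\min\{1,f(B)\}\le V_q(f)\le\Big(\frac32+6\eta\Big)N+\eta C^*+\frac\Lambda2+1 .$$
Now apply Lemma 1(c) and the bound on $N$ from Lemma 2. □

Given $\varepsilon>0$, choose $\eta$ so that the bound of Lemma 6 is at most $(3/2+\varepsilon/2)C^*+a$, where $a$ depends only on $\varepsilon$. The last two steps remove the additive constant by the usual argument with basic solutions (compare [2,3]).

4. If all items fit into one bin, return it. Otherwise do the following for each $j=2,\dots,\lceil2a/\varepsilon\rceil$ such that at most $9j^2$ items have volume above $1/(3j)$. Try all assignments of these items to $j$ bins. For each, compute a basic feasible fractional assignment of the other items to the same bins, if one exists. Move the split items to one additional bin.
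5. Return the best packing found in Steps 3 and 4.

**Theorem 1.** *For every fixed $\varepsilon>0$, the algorithm is deterministic, runs in polynomial time, and packs every instance of three-dimensional vector packing into at most $(3/2+\varepsilon)C^*$ bins.*

**Proof.** The running time follows from Lemma 3 and the fact that Step 4 solves a constant number of linear programs. If $C^*\ge2a/\varepsilon$, Step 3 gives the required bound. If $C^*=1$, Step 4 is optimal.

Otherwise Step 4 considers $j=C^*$, because $\operatorname{vol}(I)\le3j$ allows at most $9j^2$ items of volume above $1/(3j)$. The assignment of these items in an optimal packing has a feasible fractional completion. There are $3j$ capacity constraints, so a basic completion splits at most $3j$ items. Their total volume is at most 1, so they fit into the additional bin. We obtain at most $C^*+1\le\frac32C^*$ bins. □

## 3. Conclusions

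Unless $P=NP$, the infimum of the absolute ratios achievable in polynomial time for three-dimensional vector packing is $3/2$, as it is in one and two dimensions. Our algorithm is of theoretical interest only, since the exponent of its running time grows very quickly with $1/\varepsilon$.

We do not know whether $\varepsilon$ can be removed. By the argument of Step 4, this would follow from any asymptotic ratio below $3/2$. It would also be interesting to find the largest dimension in which the absolute threshold is $3/2$. It is at least three by Theorem 1, and it is finite by [14] unless $P=NP$.
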